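# Joint tails of partial correlations of a random correlation matrix on two vines

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a random correlation matrix has density proportional to a power of its determinant, the partial correlations on any one regular vine are independent. We study the probability that partial correlations from different vines are simultaneously close to ±1. In sufficiently high dimension, two *D*-vines reproduce the volume of the approximate solutions of any solvable system of integer polynomial equations whose approximate solutions are bounded, up to constants and an explicit power. For the uniform distribution, every rational tail exponent therefore occurs modulo the integers, with every nonnegative integer power of the logarithm. Computing the exponent is hard for the existential theory of the reals. In contrast, a polynomial time criterion decides whether all subsets of a given set of partial correlations have the joint tails of independent variables. The same criterion decides when the vine formula for the determinant survives as an inequality.

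*AMS subject classifications:* 62H20, 62E20, 15A45

*Keywords:* Dependence vines; Correlation matrix; Partial correlation; Joint tail; Universality

## 1. Introduction

Lewandowski, Kurowicka and Joe [1], extending [2], considered a $d\times d$ correlation matrix $\mathbf R$ with density proportional to $\det(\mathbf R)^{\eta-1}$, $\eta>0$. They showed that its partial correlations on any regular vine [3] are independent Beta variables. One random matrix thus carries many systems of independent coordinates, and we ask how two of them are coupled. For a set $F$ of partial correlations we measure the coupling by
$$P_F(\varepsilon)=\Pr\left(1-\rho_e^2\le\varepsilon^2\ \text{ for all } e\in F\right),\qquad \varepsilon\to0 .$$
If $F$ lies on one vine and $\mathbf R$ is uniform, this has the order of an integer power of $\varepsilon$.

Our main result is that two vines are universal. Take any system $f$ of integer polynomials that has a real zero and for which $\{|f|\le\varepsilon\}$ is bounded when $\varepsilon$ is small. We construct a set $F$ on two *D*-vines such that, when $2\eta+d$ is large enough, $P_F(\varepsilon)$ has the order of $\operatorname{vol}\{|f|\le\varepsilon\}$ times an explicit power of $\varepsilon$. We also determine, for all $d$ and $\eta$, the sets whose subsets all have the tails of independent variables.

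Recent work on this distribution couples the *C*-vine and onion samplers [4] and studies extremes as $d$ grows [5]. The closest work to our question is by Lin, Uhler, Sturmfels and Bühlmann [6], who used singularity theory to measure the sets on which partial correlations in directed graphical models are near zero. Our encoding of arithmetic by collinear points is von Staudt's. It underlies Mnëv's universality theorem [7] and its version for singularities [8], and Boege [9] applied it to vanishing partial correlations. A contrast between one structure and two also appears in Li's undecidability theorem for pairs of Bayesian networks [10]. Those results concern exact constraints. A tail probability also requires control of all approximate and degenerate solutions.

Section 2 proves the universality theorem. Section 3 treats the sets that behave like a single vine, Section 4 draws the computational consequences, and Section 5 concludes.

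## 2. Joint tails of partial correlations on two D-vines

A partial correlation $\rho_e=\rho_{ij;D_e}$ has conditioned set $\{i,j\}$, conditioning set $D_e$ and constraint set $U_e=\{i,j\}\cup D_e$. A *D*-vine is determined by an ordering of the variables. Its first tree carries $\rho_{ij}$ for consecutive $i,j$, and its second tree carries $\rho_{ij;l}$ for consecutive $i,l,j$.

Throughout we put
$$n=2\eta+d-1 .$$
We write $A\lesssim B$ if $A\le CB$ for all small $\varepsilon$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend only on $d$, $\eta$ and the set $F$ or system $f$ under discussion. The *tail exponent* of $F$ is $\kappa(F)=\liminf_{\varepsilon\to0}\log P_F(\varepsilon)/\log\varepsilon$.

### 2.1. Background results

By [1, Sections 2.4 and 3], every principal $k\times k$ submatrix of $\mathbf R$ has density proportional to the power $(n-k-1)/2$ of its determinant. Also, $\rho_e$ is Beta on $(-1,1)$ with both parameters $(n-\#D_e-1)/2$. Hence
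$$P_{\{e\}}(\varepsilon)\asymp\varepsilon^{\,n-\#U_e+1}.\tag{1}$$

We regard a correlation matrix as the Gram matrix of unit vectors $u_j$. Let $\sin(u,v)$ be the sine of the angle between the lines through $u$ and $v$. It is a metric on lines, and
$$1-\rho_{ij}^2=\sin^2(u_i,u_j),\qquad 1-\rho_{ij;l}^2=\frac{|u_i\wedge u_j\wedge u_l|^2}{\sin^2(u_i,u_l)\,\sin^2(u_j,u_l)}.\tag{2}$$

For the rest of Section 2, $\mathbf R_k$ is the submatrix on the first $k$ variables and $w=k-3$. Let $\mathbf Z$ be the $w\times w$ Schur complement of $\mathbf R_3$ in $\mathbf R_k$. Take $u_1,u_2,u_3\in\mathbb R^3\subset\mathbb R^k$ to be the columns of $\mathbf R_3^{1/2}$. For $j\ge4$, the projection of $u_j$ on $\mathbb R^3$ is $q_j=(1-Z_{jj})^{1/2}\omega_j$ with $|\omega_j|=1$.

**Lemma 1.** *The directions $\omega_4,\dots,\omega_k$ are uniform on the sphere and independent of each other and of $(\mathbf R_3,\mathbf Z)$. The latter pair has density proportional to*
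$$\det(\mathbf R_3)^{(n-4)/2}\det(\mathbf Z)^{(n-k-1)/2}\prod_j(1-Z_{jj})^{1/2},$$
*and this expression is at most $\det(\mathbf R_k)^{(n-k-1)/2}$.*

**Proof.** We have $(\rho_{1j},\rho_{2j},\rho_{3j})^{\mathrm T}=\mathbf R_3^{1/2}q_j$, and $\rho_{ij}=Z_{ij}+q_i^{\mathrm T}q_j$ for $4\le i<j$. This substitution has Jacobian $\det(\mathbf R_3)^{w/2}$. Polar coordinates give $dq_j=\frac12(1-Z_{jj})^{1/2}dZ_{jj}\,d\omega_j$. Finally, $\det\mathbf R_k=\det\mathbf R_3\det\mathbf Z$. ■

Let $f=(f_i)$ be a finite system of nonzero integer polynomials in $\xi=(\xi_1,\dots,\xi_p)$, of degree at most $\Delta$, where $p,\Delta\ge1$. Put
$$|f|=\max_i|f_i|,\qquad V_f(\varepsilon)=\operatorname{vol}\{\xi\in\mathbb R^p:|f(\xi)|\le\varepsilon\}.$$

**Definition 1** (*Admissible system*). The system $f$ is admissible if $\{|f|\le c\}$ is bounded for some $c>0$.

Suppose $f$ is admissible and has a real zero. By resolution of singularities, $V_f(\varepsilon)\asymp\varepsilon^\lambda\log^l(1/\varepsilon)$ for some rational $\lambda>0$ and integer $l\ge0$ (see [11, Theorem 7.1], applied to $\sum f_i^2$). A ball of radius of order $\varepsilon$ about a zero lies in $\{|f|\le\varepsilon\}$, so $\lambda\le p$. Therefore
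$$V_f(\varepsilon)\gtrsim\varepsilon^p,\qquad V_f(\gamma)\lesssim(\gamma/\varepsilon)^pV_f(\varepsilon)\quad\text{for small }\gamma\ge\varepsilon.\tag{3}$$

### 2.2. Algorithm for encoding a polynomial system

A *point* is one of the following vectors, where $s,t$ are polynomials in $\xi$:
$$X=(1,0,0),\qquad Y=(0,1,0),\qquad O=A_0=(0,0,1),$$
$$A_t=(t,0,1),\quad B_t=(0,t,1),\quad C_t=(t,-1,0),\quad Q_{s,t}=(s,t,1).$$
A *triple* $(z,a;b)$ will express that three points are collinear in the projective plane. Write $f_i=g_i-h_i$, where $g_i,h_i$ have nonnegative coefficients and degree at most $\Delta$. We introduce points, each at most once, and record triples as follows.

1. Start with $X,Y,O$.
2. Introduce $p+2$ *free* points:
   - $A_1$, with triples $(A_1,O;X)$ and $(A_1,X;O)$;
   - $B_1$, with triples $(B_1,O;Y)$ and $(B_1,Y;O)$;
   - each $A_{\xi_i}$, with triple $(A_{\xi_i},O;X)$.
3. Compute every $g_i$ and $h_i$ from $1,\xi_1,\dots,\xi_p$ by additions and multiplications, never exceeding degree $\Delta$. Follow this computation with the rules in Table 1, beginning with $C_1$, until all $A_{g_i}$ and $A_{h_i}$ are present.
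4. Record the *test* triples $(A_{g_i},A_{h_i};Y)$.

**Table 1.** Construction of a point $z$ from earlier points.

| $z$ | First triple | Second triple |
|---|---|---|
| $C_t$ | $(z,A_t;B_1)$ | $(z,Y;X)$ |
| $B_t$ | $(z,A_t;C_1)$ | $(z,O;Y)$ |
| $A_{st}$ | $(z,B_s;C_t)$ | $(z,O;X)$ |
| $Q_{s,t}$ | $(z,A_s;Y)$ | $(z,B_t;X)$ |
| $A_{s+t}$ | $(z,Q_{s,t};C_1)$ | $(z,O;X)$ |

Direct calculation gives two properties, valid for every real $\xi$.

**Property 1.** In each triple $(z,a;b)$, neither $z$ nor $a$ is parallel to $b$. The determinant of $z,a,b$ is $\pm f_i(\xi)$ for the $i$th test triple and zero for all other triples.

**Property 2.** Every point has a coordinate equal to $\pm1$. If step 3 introduces $z$ with triples $(z,a;b)$ and $(z,a';b')$, then $a\times b$ and $a'\times b'$ each have a coordinate equal to $\pm1$, and $(a\times b)\times(a'\times b')=\pm z$.

Assign a separate variable, called a *copy*, to each occurrence of a point in a triple. The number $k$ of copies is three times the number of triples, so $k\ge12$ and $k\ge p$. Give the numbers $1,2,3$ to copies of $X,Y,O$, and number the other copies of these three points next. Then number the copies of the remaining points, one point after another in order of introduction. As the first copy of each such point, take one from a triple that introduces it.

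The set $F(f)$ consists of

- $\rho_{ij;l}$ for each triple $(z,a;b)$, where $i,j,l$ are its copies of $z,a,b$;
- $\rho_{ij}$ for each two successive copies $i,j$ of the same point.

The triples use disjoint sets of variables, so the first group lies in the second tree of a *D*-vine. The second group forms disjoint paths, so it lies in the first tree of another *D*-vine. Variables $k+1,\dots,d$ are placed at the ends of both vines.

For example, $f=\xi^2$ uses the points $X,Y,O,A_1,B_1,A_\xi,C_1,B_\xi,C_\xi,A_{\xi^2}$ and 14 triples. Here $k=42$, and $F(f)$ has 14 partial correlations of first order and 32 ordinary correlations.

### 2.3. Stability of the encoding

Let $E$ be the event that $1-\rho_e^2\le\varepsilon^2$ for all $e\in F(f)$. We show that the single quantity
$$\tau=\det(\mathbf R_k)/\varepsilon^{2w}$$
controls how degenerate the vectors $u_j$ can be on $E$.

**Lemma 2.** *On $E$ we have $\tau\le\det\mathbf R_3\le1$. If a triple $(z,a;b)$ introduces $z$, and $j,l$ are its copies of $z,b$, then $\sin(u_j,u_l)\ge\tau^{1/2}$.*

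**Proof.** Let $\delta_j$ be the distance from $u_j$ to the span of $u_1,\dots,u_{j-1}$. Suppose $j$ is a conditioned variable of $e\in F(f)$ and the largest index in $U_e$. Then
$$\delta_j\le(1-\rho_e^2)^{1/2}\operatorname{dist}\bigl(u_j,\operatorname{span}\{u_l:l\in D_e\}\bigr)\le\varepsilon.\tag{4}$$
By our numbering, every $j\ge4$ has such an $e$. So all factors in $\tau=\det\mathbf R_3\prod_{j\ge4}(\delta_j/\varepsilon)^2$ are at most one, and hence each is at least $\tau$. For the triple in the statement, Eq. (4) now gives $\varepsilon\tau^{1/2}\le\delta_j\le\varepsilon\sin(u_j,u_l)$. ■

We next read a value of $\xi$ from the matrix. Call the first copies of the free points the *free variables*. For the free variables of $A_1$ and $A_{\xi_i}$, project $\omega_j$ orthogonally on $\operatorname{span}(u_3,u_1)$. For that of $B_1$, project it on $\operatorname{span}(u_3,u_2)$. Almost surely these projections are proportional to
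$$u_3+\alpha u_1,\qquad u_3+\alpha\xi_iu_1,\qquad u_3+\beta u_2,$$
respectively, with $\alpha,\beta\ne0$. This defines $\alpha,\beta$ and $\xi$.

Let $T$ be the linear map of $\mathbb R^k$ that sends $X,Y,O$ to $\alpha u_1,\beta u_2,u_3$ and is the identity on the orthogonal complement of $\mathbb R^3$. If $j$ is a copy of $z$, its *ideal position* is $y_j=Tz(\xi)$. All ideal positions are functions of $\mathbf R_3$ and the directions of the free variables.

**Lemma 3.** *Let $L=7\Delta k$. On $E\cap\{\tau\ge\varepsilon^{1/(2L)}\}$,*
$$|\alpha|\lesssim\tau^{-1/2},\qquad |f(\xi)|\lesssim\tau^{-L}\varepsilon,\qquad \sin(u_j,y_j)\lesssim\tau^{-L}\varepsilon\quad(1\le j\le k).$$

**Proof.** Write $u_z$ for the vector of the first copy of $z$. By Eq. (2), all copies of $z$ are within $k\varepsilon$ of $u_z$ in the sine metric, and so
$$|u_z\wedge u_a\wedge u_b|\lesssim\varepsilon\quad\text{for every triple }(z,a;b).\tag{5}$$

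*Free points.* Since $\det\mathbf R_3\ge\tau$, we have $\sin(u_1,u_3)\ge\tau^{1/2}$. Let $z$ be $A_1$ or $A_{\xi_i}$. By Eq. (5), $u_z$ is within $O(\tau^{-1/2}\varepsilon)$ of its projection on $\operatorname{span}(u_3,u_1)$, which has a direction $u_3+cu_1$. Since $\varepsilon/\tau\to0$, Lemma 2 gives
$$\tau^{1/2}\lesssim\sin(u_3+cu_1,u_1)\le|u_3+cu_1|^{-1}.$$
Thus $|c|\lesssim\tau^{-1/2}$. The triple $(A_1,X;O)$ allows us to exchange $u_1$ and $u_3$ in this argument, and $B_1$ is treated in the same way. Hence
$$|\alpha|^{\pm1},\ |\beta|^{\pm1}\lesssim\tau^{-1/2},\qquad|\xi|\lesssim\tau^{-1}.$$

The least eigenvalue of $\mathbf R_3$ is $\gtrsim\tau$, so $T$ has condition number $\lesssim\tau^{-3/2}$. Applying $T^{\pm1}$ and normalizing therefore multiplies sines by $O(\tau^{-3})$ and triple wedge products by $O(\tau^{-9/2})$. Put $\tilde u_z=T^{-1}u_z/|T^{-1}u_z|$. The wedge products (5) for the vectors $\tilde u$ are $O(\tau^{-5}\varepsilon)$. The same bound holds for the *error* $\sin(\tilde u_z,z(\xi))$ at the free points, and the error at $X,Y,O$ is zero.

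*Constructed points.* All points have norms between $1$ and some $H\lesssim\tau^{-\Delta}$. Let $z$ be introduced with $(z,a;b)$ and $(z,a';b')$. Suppose all earlier errors are $O(\gamma)$, where $\gamma\ge\tau^{-5}\varepsilon$.

By Property 2, $\sin(a,b)\ge H^{-2}$. The bound on the wedge product then puts $\tilde u_z$ within $O(H^2\gamma)$ of $\operatorname{span}(a,b)$, and likewise of $\operatorname{span}(a',b')$. These two planes lie in $\mathbb R^3$ and meet in the line through $z$. By Property 2, the sine of their angle is at least $H^{-4}$. Hence the error at $z$ is $O(H^6\gamma)$.

There are at most $k$ such steps, so all errors are $O(\tau^{-5-6\Delta k}\varepsilon)$. The test triples and Property 1 give $|f(\xi)|\lesssim H^2\tau^{-5-6\Delta k}\varepsilon$. Applying $T$ gives $\sin(u_j,y_j)\lesssim\tau^{-8-6\Delta k}\varepsilon$. Both bounds are $O(\tau^{-L}\varepsilon)$ because $k\ge12$. ■

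### 2.4. Derivation of the joint tail probability

We can now prove the main theorem.

**Theorem 1.** *Let $f$ be an admissible system in $p$ unknowns of degree at most $\Delta$. Let $F=F(f)$, which involves $k$ variables and lies in the union of the first tree of one D-vine and the second tree of another. Suppose $\eta>0$, $d\ge k$ and $n=2\eta+d-1\ge28\Delta k^3$. If $f$ has a real zero, then*
$$P_F(\varepsilon)\asymp\varepsilon^{(k-3)(n-1)-p-2}\,V_f(\varepsilon).\tag{6}$$
*If $f$ has no real zero, then $P_F(\varepsilon)\lesssim\varepsilon^{(k-3)(n-1)}$.*

**Proof.** Put $\nu=(n-k-1)/2$. The hypothesis gives $\nu\ge2Lwk$. Note also that $2w\nu+wk=w(n-1)$.

*The degenerate part.* On $\{\tau<\varepsilon^{1/(2L)}\}$ the density of $\mathbf R_k$ is $O(\varepsilon^{2w\nu+\nu/(2L)})$. The set of correlation matrices is bounded, so
$$\Pr\left(\tau<\varepsilon^{1/(2L)}\right)\lesssim\varepsilon^{w(n-1)}.\tag{7}$$
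On the rest of $E$, Lemma 3 gives $|f(\xi)|\lesssim\varepsilon^{1/2}$. For an admissible system without real zeros this is impossible when $\varepsilon$ is small, which proves the last assertion. Assume from now on that $f$ has a zero. By Eq. (3), the bound (7) is negligible compared with the right side of Eq. (6).

*Upper bound.* Split the rest of $E$ according to $\sigma/2<\tau\le\sigma$, with $\sigma=1,\frac12,\frac14,\dots$. Put $\gamma=C\sigma^{-L}\varepsilon$ for a large constant $C$, so that $\gamma\lesssim\varepsilon^{1/2}$. We integrate in the coordinates of Lemma 1, using the restrictions of Lemmas 2 and 3.

(a) The density of $(\mathbf R_3,\mathbf Z)$ is $O((\sigma\varepsilon^{2w})^\nu)$.

(b) Each $u_j$ is within $\gamma$ of $\mathbb R^3$. So the entries of $\mathbf Z$ are $O(\gamma^2)$, and $\mathbf Z$ lies in a set of volume $O(\gamma^{w(w+1)})$.

(c) Fix $\mathbf R_3$. The direction of each free variable is within $O(\gamma)$ of a given great circle. Together these events have probability $O(\gamma^{p+2})$. The longitudes along the circles are uniform and independent of the distances from them. Given $\alpha$, the angular speed of $\xi_i\mapsto u_3+\alpha\xi_iu_1$ is
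$$\frac{|\alpha|\sin(u_1,u_3)}{|u_3+\alpha\xi_iu_1|^2}\le\frac{|\alpha|}{\sin(u_1,u_3)}\lesssim\sigma^{-1}.$$
Thus the condition $|f(\xi)|\le\gamma$ contributes a factor $O(\sigma^{-p}V_f(\gamma))$.

(d) Given $\mathbf R_3$ and the free directions, each of the other $w-p-2$ directions is within $O(\gamma)$ of a given line. This has probability $O(\gamma^{2(w-p-2)})$.

The powers of $\gamma$ add up to $wk-p-2$. By Eq. (3), the product of the four bounds is at most a constant times
$$\sigma^{\nu-L(wk-2)-p}\;\varepsilon^{w(n-1)-p-2}\,V_f(\varepsilon).$$
The exponent of $\sigma$ is positive, so summing over $\sigma$ gives the upper bound.

*Lower bound.* For a small constant $c>0$, impose the following conditions:

- $\det\mathbf R_3\ge\frac12$ and $\alpha,\beta\in[1,2]$;
- $|f(\xi)|\le c\varepsilon$;
- $\sin(\omega_j,y_j)\le c\varepsilon$ for all $j\ge4$;
- all eigenvalues of $\mathbf Z$ lie in $[\frac12c^2\varepsilon^2,c^2\varepsilon^2]$.

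Then $\xi$, $T$ and $T^{-1}$ are bounded, and $\sin(u_j,y_j)\le2c\varepsilon$. By Property 1 and compactness, the denominators in Eq. (2) are bounded below for the members of $F$. Hence $1-\rho_e^2\le C'c^2\varepsilon^2$ for all $e\in F$, with $C'$ independent of $c$. So $E$ holds if $c$ is small.

The angular speeds in (c) are now also bounded below. By Lemma 1, the conditions have probability at least a constant times
$$\varepsilon^{2w\nu+w(w+1)}\cdot\varepsilon^{p+2}V_f(c\varepsilon)\cdot\varepsilon^{2(w-p-2)}.$$
Since $V_f(c\varepsilon)\asymp V_f(\varepsilon)$, this proves Eq. (6). ■

In the example $f=\xi^2$ we obtain $P_F(\varepsilon)\asymp\varepsilon^{39(n-1)-5/2}$ for large $n$.

**Corollary 2.** *Let $\eta=1$, let $r$ be rational and let $l\ge0$ be an integer. For every sufficiently large $d$ there are an integer $N$ and a set $F$ on two D-vines such that*
$$P_F(\varepsilon)\asymp\varepsilon^{N+r}\log^l(1/\varepsilon).$$

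**Proof.** The polynomial $\xi^q$ has $V_f=2\varepsilon^{1/q}$. The zeros of $(\xi_1\xi_2,\ \xi_1^2+\xi_2^2+\xi_3^2-1)$ form two great circles that cross transversally, and this system has $V_f\asymp\varepsilon^2\log(1/\varepsilon)$. Both systems are admissible. Combining systems in disjoint unknowns preserves admissibility and multiplies the volumes. Apply Theorem 1 to a suitable combination, noting that $n=d+1$ is an integer. ■

For $\eta=1$, $P_F(\varepsilon)$ is the normalized volume of a semialgebraic family of sets. Such a volume, unless it vanishes for small $\varepsilon$, has order $\varepsilon^\kappa\log^l(1/\varepsilon)$ with $\kappa$ rational and $l\ge0$ an integer [12]. Corollary 2 therefore realizes every possible order up to an integer power of $\varepsilon$.

The second tree cannot be dispensed with. Suppose $F$ consists of ordinary correlations, from any number of vines, and let $F_0$ be a spanning forest of its graph. The triangle inequality gives $P_{F_0}(\varepsilon/d)\le P_F(\varepsilon)\le P_{F_0}(\varepsilon)$. As $F_0$ lies on one vine, $P_F(\varepsilon)\asymp\varepsilon^{(n-1)\#F_0}$.

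## 3. Sets with the tails of a single vine

In this section $d$, $\eta$ and the conditioning sets are arbitrary. On a regular vine, $\det\mathbf R=\prod_e(1-\rho_e^2)$ [1, Theorem 1]. Every subset $F$ of a vine therefore satisfies
$$\det\mathbf R\le\prod_{e\in F}(1-\rho_e^2)\quad\text{for all positive definite correlation matrices }\mathbf R.\tag{8}$$
This is an inequality between products of principal minors. Such inequalities are delicate in general; for instance, a ratio of products of minors can be bounded without being bounded by one [13,14]. We determine all $F$ that satisfy Eq. (8), and show that they are the sets with the tails of independent variables.

### 3.1. Reducible sets

Let $G(F)$ be the graph on $\{1,\dots,d\}$ that joins two variables when some $U_e$, $e\in F$, contains both.

**Definition 2** (*Exposed, reducible*). A member $e$ with conditioned set $\{i,j\}$ is **exposed** in $F$ if every path from $i$ to $j$ in $G(F\setminus\{e\})$ meets $D_e$. The set $F$ is **reducible** if it can be listed as $e_1,\dots,e_m$ with each $e_t$ exposed in $\{e_t,\dots,e_m\}$.

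An exposed member stays exposed in any subset that contains it. So reducibility can be tested by deleting exposed members in any order.

The next lemma is a form of the familiar factorization for decomposable models; see [15, Chapter 5] and, for correlation matrices, [16].

**Lemma 4.** *If $F$ is reducible, its members are independent and Eq. (8) holds.*

**Proof.** Let $e$ be exposed, with conditioned set $\{i,j\}$. Partition the variables into $A\ni i$, $B\ni j$ and $D_e$, so that every other constraint set lies in $A\cup D_e$ or in $B\cup D_e$. Let $\mathbf S$ be the Schur complement of the block $D_e$. Let $\mathbf L_A,\mathbf L_B$ be the lower Cholesky factors of $\mathbf S_{AA},\mathbf S_{BB}$, with $i$ and $j$ listed first. Put $\mathbf Q=\mathbf L_A^{-1}\mathbf S_{AB}\mathbf L_B^{-\mathrm T}$, so that $Q_{11}=\rho_e$.

When the other entries of $\mathbf R$ are fixed, $\mathbf R_{AB}\mapsto\mathbf Q$ is an affine bijection onto the matrices of spectral norm less than one. Let $\mathbf R'$ be the matrix that corresponds to $\mathbf Q=0$. Then
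$$\det\mathbf R=\det\mathbf R'\,\det(\mathbf I-\mathbf Q\mathbf Q^{\mathrm T})\le(1-\rho_e^2)\det\mathbf R'.$$
The density factorizes, so $\mathbf Q$ is independent of $\mathbf R'$. The other members of $F$ take the same values at $\mathbf R$ and $\mathbf R'$. Both claims follow by induction, starting from $\det\mathbf R\le1$. ■

### 3.2. Minimal irreducible sets

A *circuit* is a minimal nonempty set with no exposed member. Every set that is not reducible contains a circuit. A circuit has at least two members, and its proper subsets are reducible. An example is $\{\rho_{12;34},\rho_{34;56},\rho_{56;12}\}$. We write $U(S)=\bigcup_{e\in S}U_e$.

**Lemma 5.** *Let $M$ be a circuit and $e_0\in M$. There is a tree with node set $M\setminus\{e_0\}$ whose edges are labelled by distinct variables outside $U_{e_0}$, such that the label of each edge $gh$ lies in $U_g\cap U_h$.*

**Proof.** Order $M\setminus\{e_0\}$ as in Definition 2. The earliest member of any of its subsets is then exposed in that subset. Call a variable *private* to $g$ in $S$ if $g$ is the only member of $S$ whose constraint set contains it.

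*Construction.* We build sets $S_0=\{e_0\}\subset S_1\subset\cdots$. Step $t$ starts from a member $g_t$ that is exposed in $S_{t-1}$ and has a private conditioned variable $x_0$. We take $g_1=e_0$.

Since $g_t$ is not exposed in $M$, a path in $G(M\setminus\{g_t\})$ avoids $D_{g_t}$ and leads from $x_0$ to the other conditioned variable. Up to its first return to $U(S_{t-1})$, it lies in $G(M\setminus S_{t-1})$. We can thus choose a shortest path $x_0,\dots,x_l$, $l\ge1$, in $G(M\setminus S_{t-1})$ that ends in $U(S_{t-1})\setminus D_{g_t}$ and has no inner vertex in $U(S_{t-1})$.

Let $h_r$ be the earliest member of $M\setminus S_{t-1}$ whose constraint set contains $x_{r-1}$ and $x_r$. The $h_r$ are distinct because the path is shortest. Put $S_t=S_{t-1}\cup\{h_1,\dots,h_l\}$. Join $h_r$ to $h_{r+1}$ with label $x_r$, and if $t\ge2$ join $g_t$ to $h_1$ with label $x_0$.

After step 1, $e_0$ is not exposed, so $g_t\ne e_0$ for $t\ge2$. Every new label is either outside $U(S_{t-1})$ or private to $g_t\ne e_0$. It is therefore unused and outside $U_{e_0}$. It remains to show that another step is possible whenever the current set $S$, after step 1, is not $M$.

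*Continuation.* Call $(g,N)$ a *pocket* if $g$ is exposed in $S$, $N$ is the component of a conditioned variable of $g$ in $G(S\setminus\{g\})-D_g$, and $N\cap U_{e_0}=\emptyset$. Pockets exist: $S$ has an exposed member $g\ne e_0$, and $U_{e_0}$ meets at most one of its two components.

Let $S_N$ consist of the members of $S\setminus\{g\}$ whose constraint sets meet $N$. These constraint sets lie in $N\cup D_g$. Choose a pocket with $\#S_N$ minimal. If $S_N$ is empty, then $g$ has a private conditioned variable and the construction continues. Suppose it is not empty.

No $h\in S_N$ is exposed in $S_N\cup\{g\}$. Otherwise one of its two components there, say $N'$, would miss $U_g$ and so lie in $N$. Only members of $S_N$ could then meet $N'$, so $(h,N')$ would be a pocket of $S$ with $S_{N'}\subset S_N\setminus\{h\}$. It follows that $g$ is earlier than every member of $S_N$.

Consider the first step $t$ that added a member of $S_N$, with its path $x_0,\dots,x_l$.

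Suppose $g\notin S_{t-1}$. Then $x_0,x_l\notin N$. If the path met $N$, the vertices just before and after a maximal run in $N$ would both lie in $U_g$, and $g$ would give a shorter path. So the path avoids $N$, and an $h_r\in S_N$ has $x_{r-1},x_r\in D_g$. Since $g$ is earlier than $h_r$, this contradicts the choice of $h_r$.

Suppose $g\in S_{t-1}$. Then the inner vertices avoid $D_g$. If $h_r\in S_N$, any inner vertex among $x_{r-1},x_r$ is therefore in $N$, and the adjacent $h_{r\pm1}$ is in $S_N$. Thus all $h_r$ are in $S_N$, and
$$x_0,x_l\in(N\cup D_g)\cap U(S_{t-1})\subset U_g.$$
Since $x_0$ is private, $g=g_t$. The path then joins the conditioned variables of $g$ and avoids $D_g$, although $g$ is exposed in $S$. This is again a contradiction. ■

### 3.3. Tails and determinant inequalities

We use Lemma 5 to find singular matrices at which $m-1$ linear relations make all $m$ members of a circuit extreme. Testing a determinant inequality near singular matrices is the method of Hall and Johnson [13].

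**Lemma 6.** *Let $M$ be a circuit with $m$ members and let $k=\#U(M)$. Then $m\le k$ and*
$$P_M(\varepsilon)\gtrsim\varepsilon^{-(n+m-k-1)}\prod_{e\in M}P_{\{e\}}(\varepsilon).\tag{9}$$
*Moreover, $\det\mathbf R/\prod_{e\in M}(1-\rho_e^2)$ is unbounded.*

**Proof.** The tree in Lemma 5 has $m-2$ labels outside $U_{e_0}$, so $m\le k$.

*A family of subspaces.* Let $\mathcal L$ be the space of tuples $v=(v_e)_{e\in M}$ of vectors in $\mathbb R^{U(M)}$ such that $v_e$ is supported on $U_e$ and $\sum_ev_e=0$. Its dimension is $\mu+1$, where $\mu=\sum_e\#U_e-k-1$.

Fix $e_0$ and consider the matrix $(v_e(x))$ with $e\ne e_0$ and $x\notin U_{e_0}$. Its rows sum to zero, so its rank is at most $m-2$. This rank is attained: for each edge $gh$ with label $x$ in Lemma 5, put $v_g(x)=1$ and $v_h(x)=-1$, and set all other entries to zero. Also, each conditioned variable of $e$ lies in another constraint set, because $e$ is not exposed. Hence, on a dense open subset of $\mathcal L$, the rank is $m-2$ for every $e_0$, and every $v_e$ is nonzero at both conditioned variables of $e$.

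For such $v$ let $W(v)$ be the span of the $v_e$. If $\sum c_ev_e$ is supported on $U_{e_0}$, then $c_e$ is constant for $e\ne e_0$, and the sum is a multiple of $v_{e_0}$. Thus
$$W(v)\cap\mathbb R^{U_e}=\mathbb Rv_e\quad\text{for all }e\in M.\tag{10}$$
The same argument shows that $\sum v_e=0$ is the only relation up to scale, so $W(v)$ has dimension $w=m-1$. Together these facts show that $W(v)$ determines $v$ up to a common scalar.

Split the coordinates into groups of sizes $r=k-w$ and $w$ so that, locally in $v$,
$$W(v)=\{(-\mathbf B(v)y,\,y):y\in\mathbb R^w\}.$$
Restricted to an affine hyperplane of $\mathcal L$ that misses the origin, the smooth map $\mathbf B(v)$ is injective. By the constant rank theorem it embeds some closed ball $K$ of dimension $\mu$. The $\varepsilon$-neighbourhood of $\mathbf B(K)$ therefore has volume $\gtrsim\varepsilon^{rw-\mu}$.

*The probability.* The submatrix of $\mathbf R$ on $U(M)$ is distributed as the correlation matrix of a Wishart matrix $\boldsymbol\Sigma$ with density proportional to $\det(\boldsymbol\Sigma)^{(n-k-1)/2}e^{-\operatorname{tr}\boldsymbol\Sigma/2}$ (see [4, Proposition 1]). Write
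$$\boldsymbol\Sigma=\begin{bmatrix}\mathbf A&\mathbf A\mathbf B\\ \mathbf B^{\mathrm T}\mathbf A&\mathbf B^{\mathrm T}\mathbf A\mathbf B+\mathbf Z\end{bmatrix},$$
a substitution with Jacobian $\det(\mathbf A)^w$. Require that the eigenvalues of $\mathbf A$ and of $\mathbf Z/\varepsilon^2$ lie in $[1,2]$, and that $\mathbf B$ is within $\varepsilon$ of some $\mathbf B(v)$, $v\in K$. This event has probability
$$\gtrsim\varepsilon^{rw-\mu}\,\varepsilon^{w(n-k-1)}\,\varepsilon^{w(w+1)}=\varepsilon^{wn-\mu}.$$

On this event $\boldsymbol\Sigma$ is bounded and $v_e^{\mathrm T}\boldsymbol\Sigma v_e\lesssim\varepsilon^2$, so its principal minor on $U_e$ is $O(\varepsilon^2)$. Also, $\boldsymbol\Sigma$ is within $O(\varepsilon)$ of the positive semidefinite matrix with parameters $(\mathbf A,\mathbf B(v),0)$, whose kernel is $W(v)$. Let $\{i,j\}$ be the conditioned set of $e$. By Eq. (10), this kernel contains no nonzero vector supported on $U_e\setminus\{i\}$ or on $U_e\setminus\{j\}$. By compactness, the minors of $\boldsymbol\Sigma$ on these two sets are bounded below. Hence, by [1, Lemma 2],
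$$1-\rho_e^2=\frac{\det\boldsymbol\Sigma_{U_e}\det\boldsymbol\Sigma_{D_e}}{\det\boldsymbol\Sigma_{U_e\setminus\{i\}}\det\boldsymbol\Sigma_{U_e\setminus\{j\}}}\lesssim\varepsilon^2 .$$
Rescaling $\varepsilon$ gives $P_M(\varepsilon)\gtrsim\varepsilon^{wn-\mu}$, which by Eq. (1) is Eq. (9).

On the same event the correlation matrix has determinant $\gtrsim\varepsilon^{2m-2}$, whereas $\prod_{e\in M}(1-\rho_e^2)\lesssim\varepsilon^{2m}$. Completing it with an identity block proves the last claim. ■

**Theorem 3.** *For any $d\ge2$, $\eta>0$ and set $F$ of partial correlations, the following are equivalent.*

(i) *$F$ is reducible.*

(ii) *Inequality (8) holds.*

(iii) *Inequality (8) holds up to a constant factor.*

(iv) *$P_M(\varepsilon)\asymp\prod_{e\in M}P_{\{e\}}(\varepsilon)$ for every $M\subset F$.*

*If they fail, some $M\subset F$ with at most $d$ members has $P_M(\varepsilon)\gtrsim\varepsilon^{-2\eta}\prod_{e\in M}P_{\{e\}}(\varepsilon)$.*

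**Proof.** By Lemma 4, (i) implies the other statements. If (i) fails, apply Lemma 6 to a circuit in $F$. This refutes (ii) and (iii). It also refutes (iv) and gives the last claim, because $n+m-k-1=2\eta+(d-k)+(m-2)\ge2\eta$. ■

In particular, the asymptotic condition (iv) forces exact independence. Any two of $\rho_{12;34},\rho_{34;56},\rho_{56;12}$ are independent, but all three are extreme with probability $\gtrsim\varepsilon^{2n-5}$, while the product of their marginal probabilities has order $\varepsilon^{3n-9}$.

## 4. Computational complexity analysis

The conditions of Theorem 3 can be checked with at most $(\#F)^2$ graph searches, by deleting exposed members for as long as possible. Finding the tail exponent when they fail is much harder. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real solvability of integer polynomial equations. It contains NP.

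**Theorem 4.** *Fix a rational $\eta>0$. Given $d$, a rational $t$, and a set $F$ in the union of the first tree of one D-vine and the second tree of another, it is $\exists\mathbb R$-hard to decide whether $\kappa(F)\le t$. This remains true under the promise that either $\kappa(F)\le t$ or $\kappa(F)\ge t+2$.*

**Proof.** It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball [17, Lemma 3.9]. Given such polynomials, adjoin a new unknown $\xi_0$ and the polynomial $\xi_0^2+\sum_i\xi_i^2-1$. The resulting system $f$ is admissible, and it has a real zero exactly when the original system has one in the ball.

If the coefficients are computed by repeated doubling, $F(f)$ is constructed in polynomial time. Take $d=56k^3+1$ and $t=(k-3)(n-1)-2$. If $f$ has a zero, Eqs. (3) and (6) give $\kappa(F)\le t$. Otherwise Theorem 1 gives $\kappa(F)\ge t+2$. ■

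## 5. Conclusions

Each regular vine gives independent coordinates for the same random correlation matrix, yet two such systems can be coupled in a very complicated way. When $2\eta+d$ is large enough, the joint tails on two *D*-vines reproduce the volume asymptotics of every solvable admissible polynomial system, up to an explicit power. Unless P = NP, no polynomial time algorithm finds their exponents, even for the uniform distribution. The sets all of whose subsets have the tails of independent variables are nevertheless easy to recognize, and they are exactly the sets that satisfy the determinant inequality (8).

Our construction places disjoint triples in the second tree of a vine, which a *C*-vine does not allow. We do not know whether two *C*-vines are universal, or how far the bound on $n$ in Theorem 1 can be lowered.
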